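\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\def\PP{\mathsf{P}}
\def\EE{\mathsf{E}}
\def\II{\mathbb{I}}
\def\X{{\bf X}}
\def\Y{{\bf Y}}
\def\A{{\bf A}}

\begin{document}

\title{The graphs on which absorbing elliptic Markov decision processes\\ are uniformly absorbing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent\textbf{Abstract}. We consider Markov decision processes on an infinite connected graph of bounded degree, with a cemetery attached to one vertex. The action space is compact, the transition probabilities are continuous in the action, the jumps have bounded length, and the probability of moving to any given neighbour is bounded away from zero. We prove that all absorbing models of this kind on a given graph are uniformly absorbing if and only if the graph is quasi-isometric to finitely many half-lines joined at a point. In an absorbing model on such a graph, one deterministic stationary strategy maximizes, up to a constant factor, the expected number of visits to every state. Every other graph carries an absorbing model with two actions in which the space of occupation measures is not weakly compact and some bounded cost has no optimal strategy. For the same class of chains without a cemetery, the same condition decides whether positive recurrence under all stationary strategies makes the invariant distributions tight.

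\bigskip

\section{Introduction}

This paper is about the gap between absorbing and uniformly absorbing Markov decision processes (MDPs), and about how that gap depends on the geometry of the state space.

In an absorbing model, every strategy brings the process to a cemetery in finite mean time \cite{Altman,FR}. The model is uniformly absorbing, in the sense of Feinberg and Piunovskiy \cite{FP}, if these times are uniformly integrable over all strategies. The second property is the one that the convex analytic approach needs. Weak compactness of the space of occupation measures was asserted in \cite{FR} for absorbing models under the usual compactness-continuity conditions. Piunovskiy and Zhang \cite{PZ} showed that it can fail, and that uniform absorption restores it. Dufour and Prieto-Rumeau \cite{DP1,DP2} proved that, under these conditions, compactness is equivalent to uniform absorption. Zhang and Zheng \cite{ZZ} studied this equivalence for subsets of strategies, and used it to compare the weak and weak-strong topologies.

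These results exchange uniform absorption for another property of the whole family of strategies. To verify it, one usually looks for a uniform Lyapunov function, see \cite{Altman,CH,PZ}. On the other hand, the absorbing models in \cite{PZ,ZZ} that are not uniformly absorbing look degenerate. Their states are arranged along a half-line, but the cemetery is one step away from each of them, and the holding probabilities tend to one. This raises the question of whether uniform absorption is automatic once such features are excluded.

We answer this question for \emph{elliptic} models on graphs of bounded degree. In such a model the jumps have bounded length, and each neighbour is reached in one step with probability bounded away from zero; see Section \ref{sec:model}. Theorem \ref{thm:main} states that absorption implies uniform absorption for all elliptic models on an infinite connected graph if and only if the graph is \emph{star-like}, that is, quasi-isometric to finitely many half-lines joined at a point. The same graphs are characterized by compactness of the occupation measures, and by solvability for all bounded continuous costs. Thus no Lyapunov function is needed for an absorbing elliptic model on a strip, such as a controlled quasi-birth-and-death process with finitely many phases. By contrast, a half-line with side branches of unbounded length already carries a counterexample, however sparse the branches are.

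The theorem also bears on a question from the survey \cite{ABFGM}, recalled in \cite{AB}: if a controlled chain is positive recurrent under every stationary strategy, must its invariant distributions be tight? The classical example of Fisher and Ross \cite{FisherRoss}, in which all stationary strategies are positive recurrent and none is average optimal, has unbounded jumps. Corollary \ref{cor:tight} shows that, for elliptic chains, the answer is affirmative exactly on the star-like graphs. An affirmative answer for nondegenerate diffusions is stated in \cite{AB}. We do not treat diffusions, but the corresponding statement for elliptic walks on $\mathbb{Z}^d$ is false for $d\ge 2$.

Some ingredients are borrowed. The mechanism of the counterexample, a gain that can be collected only once but postponed at will, is that of the examples in \cite{FisherRoss,FP,PZ,ZZ}. The new point is to realize it on an arbitrary graph that is not star-like, although ellipticity prevents the controller from closing any edge. Lemma \ref{lem:geometry} is a coarse relative of the star-comb lemma \cite{Diestel}, and Lemma \ref{lem:visits} is a discrete form of the usual local time bound for supermartingales. Conserved currents, like the one in the proof of Proposition \ref{prop:dom}, are known for uncontrolled walks on strips, see \cite{DG}.

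Section \ref{sec:model} introduces the models and the geometric notions. Section \ref{sec:main} contains the statements and their proofs, followed by the examples. Section \ref{sec:conclusion} concludes.

\section{Model description and definitions}\label{sec:model}

Throughout, $G$ is an infinite connected graph with vertex set $\Y$, degrees at most $b<\infty$, and graph distance $d$. We write $x\sim y$ for neighbours. An initial state $x_0\in\Y$ is fixed, and $|x|:=d(x_0,x)$. The cemetery $\Delta\notin\Y$ is thought of as attached to $x_0$, so that $d(x,\Delta):=|x|+1$.

An MDP model on $G$ is a triple $\{\X,\A,p\}$, where
\begin{itemize}
\item $\X=\Y\cup\{\Delta\}$ has the discrete topology, and $\A$ is a nonempty Borel space of actions;
\item $p(y|x,a)$ is a stochastic kernel on $\X$ given $\X\times\A$, with $p(\Delta|\Delta,a)\equiv1$.
\end{itemize}
The model is called \emph{elliptic} if it satisfies the next two conditions.

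\bigskip
\par\noindent\textbf{Condition (S)} \textit{The space $\A$ is compact, and $p(y|x,\cdot)$ is continuous for all $x,y\in\X$.}

\bigskip
\par\noindent\textbf{Condition (E)} \textit{There are constants $\kappa>0$ and $r<\infty$ such that, for all $x\in\Y$ and $a\in\A$,
\begin{itemize}
\item[(E1)] $p(y|x,a)\ge\kappa$ whenever $y\sim x$, and $p(\Delta|x_0,a)\ge\kappa$;
\item[(E2)] $p(y|x,a)=0$ whenever $y\in\X$ and $d(x,y)>r$.
\end{itemize}}

Let $\Pi$ be the set of all randomized, history-dependent strategies. A deterministic stationary strategy is a mapping $\psi:\Y\to\A$. Under $\pi\in\Pi$, the law of the state-action process $X_0,A_1,X_1,\dots$ started at $x$ is $\PP^\pi_x$, with expectation $\EE^\pi_x$. The subscript is omitted when $x=x_0$. Put $\tau:=\inf\{t\ge0:X_t=\Delta\}$.

\begin{definition}
The model is absorbing if $\EE^\pi[\tau]<\infty$ for all $\pi\in\Pi$. It is uniformly absorbing if, in addition, $\lim_{n\to\infty}\sup_{\pi\in\Pi}\sum_{t\ge n}\PP^\pi(\tau>t)=0$.
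\end{definition}

The occupation measure of $\pi$ on $\Y\times\A$ and its marginal on $\Y$ are
\[
\eta^\pi(\Gamma):=\sum_{t\ge0}\PP^\pi((X_t,A_{t+1})\in\Gamma),\qquad m^\pi(x):=\eta^\pi(\{x\}\times\A).
\]
Thus $m^\pi(\Y)=\EE^\pi[\tau]$. In an absorbing model, ${\cal D}:=\{\eta^\pi:\pi\in\Pi\}$ is given the weak topology, generated by the bounded continuous functions on $\Y\times\A$.

\begin{definition}
A deterministic stationary strategy $\psi$ is dominating if there is $C<\infty$ such that $m^\pi(x)\le Cm^\psi(x)$ for all $\pi\in\Pi$ and $x\in\Y$.
\end{definition}

We record some consequences of Condition (E). Under any strategy, a prescribed path of length $k$ from the current state is followed with conditional probability at least $\kappa^k$. Hence
\begin{equation}\label{eq:harnack}
m^\pi(y)\ge\kappa^{d(x,y)}m^\pi(x),\qquad \kappa^{|x|}\le m^\pi(x)\le\kappa^{-|x|-1}\qquad\forall~x,y\in\Y.
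\end{equation}
The last bound holds because each visit to $x$ is the final one with conditional probability at least $\kappa^{|x|+1}$. The same argument gives
\begin{equation}\label{eq:late}
\sum_{t\ge n}\PP^\pi(X_t=x)\le\kappa^{-|x|-1}\PP^\pi(\tau>n).
\end{equation}
For $u:\X\to\mathbb{R}$, put $P^au(x):=\sum_{y\in\X}p(y|x,a)u(y)$ and $P^\psi u(x):=P^{\psi(x)}u(x)$. By (E2), each $X_n$ takes finitely many values, and so
\begin{equation}\label{eq:dynkin}
u(x_0)-\EE^\pi[u(X_n)]=\EE^\pi\Big[\sum_{t<n}\big(u-P^{A_{t+1}}u\big)(X_t)\Big].
\end{equation}

We turn to the geometry. Let $S_k$ be the tree formed by $k$ half-lines with a common endpoint. Its vertices are the pairs $(i,j)$ with $1\le i\le k$ and $j\ge0$, all the pairs $(i,0)$ being identified.

\begin{definition}\label{def:star}
The graph $G$ is star-like if, for some $k$, there is a mapping $\ell:\Y\to S_k$ that sends neighbours to equal or adjacent vertices, and whose fibres have uniformly bounded diameters in $G$.
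\end{definition}

Let $L_0$ bound these diameters. Since $S_k$ is a tree and $G$ is connected, any two consecutive fibres between $\ell(x)$ and $\ell(y)$ are joined by an edge of $G$. Therefore
\begin{equation}\label{eq:qi}
d_{S_k}(\ell(x),\ell(y))\le d(x,y)\le(L_0+1)\big(d_{S_k}(\ell(x),\ell(y))+1\big).
\end{equation}
The image of $\ell$ is an infinite subtree, so $G$ is quasi-isometric to some $S_{k'}$. Conversely, a quasi-isometry from $G$ to $S_k$, followed by $(i,j)\mapsto(i,\lfloor j/N\rfloor)$ with $N$ large, satisfies Definition \ref{def:star}. So the definition agrees with the description in the introduction.

A \emph{geodesic ray} is a path $\gamma=(\gamma_0,\gamma_1,\dots)$ in $G$ with $|\gamma_t|=t$ for all $t$. We call it \emph{toothed} if, for every integer $D\ge1$, infinitely many vertices are at distance exactly $D$ from $\gamma$.

\section{Main results}\label{sec:main}

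\subsection{Statements}

\begin{lemma}\label{lem:geometry}
If $G$ has no toothed geodesic ray, then $G$ is star-like.
\end{lemma}

\par\noindent\textit{Proof.} For each geodesic ray $\gamma$, there are integers $D_\gamma\ge 1$ and $n_\gamma\ge 0$ such that no vertex with $|x|\ge n_\gamma$ is at distance $D_\gamma$ from $\gamma$. The set
\[
U_\gamma:=\{x:~|x|\ge n_\gamma,~d(x,\gamma)<D_\gamma\}
\]
is then a union of connected components of $\{x:|x|\ge n_\gamma\}$. It contains $\gamma_{n_\gamma}$, and we say that $\gamma$ marks this vertex. Every geodesic ray contains a marked vertex. By K\"onig's lemma, there is $N$ such that every geodesic of length $N$ from $x_0$ contains one.

The set $\{x:|x|\ge N\}$ has finitely many components $W_1,\dots,W_k$, because each of them contains a vertex with $|x|=N$. A geodesic from $x_0$ to such a vertex of $W_i$ passes through a vertex marked by some $\gamma$ with $n_\gamma\le N$, and hence $W_i\subseteq U_\gamma$. It follows that $d(x,\gamma_{|x|})<2D_\gamma$ for all $x\in W_i$. Put $\ell(x):=(i,|x|-N+1)$ on $W_i$, and send the finitely many other vertices to the centre of $S_k$. This mapping satisfies Definition \ref{def:star}. $\hfill\Box$

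\begin{lemma}\label{lem:visits}
Consider an elliptic model, and let $u:\X\to[0,\infty)$ satisfy $P^au\le u$ for all $a\in\A$. Then
\[
m^\pi(x)\,\min_{a\in\A}\sum_{y\in\X}p(y|x,a)|u(y)-u(x)|\le2u(x_0)\qquad\forall~\pi\in\Pi,~x\in\Y.
\]
\end{lemma}

\par\noindent\textit{Proof.} Fix $x$ and put $v:=\min\{u,u(x)\}$. Then $P^av\le v$ for all $a$, and (\ref{eq:dynkin}) gives
\[
\int_{\Y\times\A}(v-P^av)(z)\,\eta^\pi(dz\times da)\le u(x_0).
\]
At $z=x$ the integrand equals $\sum_yp(y|x,a)(u(x)-u(y))^+$. Since $P^au(x)\le u(x)$, this is at least half of $\sum_yp(y|x,a)|u(y)-u(x)|$. $\hfill\Box$

\bigskip
On a star-like graph, this bound is attained up to a constant factor for a suitable function $u$ and a suitable strategy. This leads to the next result.

\begin{proposition}\label{prop:dom}
Consider an elliptic model on a star-like graph. If $\tau<\infty$ almost surely under each deterministic stationary strategy, then there is a dominating strategy.
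\end{proposition}

\par\noindent\textit{Proof.} Compose $\ell$ with $(i,j)\mapsto(i,\lfloor j/N\rfloor)$ for a large $N\ge r$, and discard the half-lines that are no longer used. The fibres then partition $\Y$ into a finite set $Y_0\ni x_0$ and nonempty levels $Y_{i,j}$, $1\le i\le k$, $j\ge1$, with the following properties, where $Y_{i,0}:=Y_0$.
\begin{itemize}
\item From $Y_{i,j}$ with $j\ge1$, the process can move only to $Y_{i,j-1}\cup Y_{i,j}\cup Y_{i,j+1}$.
\item From $Y_0$, it can move only to $\{\Delta\}\cup Y_0\cup\bigcup_iY_{i,1}$.
\item By (\ref{eq:qi}), the sets $Y_{i,j}\cup Y_{i,j+1}$ have diameters at most some integer $L$.
\end{itemize}
We call $\bigcup_{j\ge1}Y_{i,j}$ the $i$th arm. In Steps 1--3, the index $i$ is fixed.

\medskip
\textit{Step 1: a solution of the homogeneous Bellman equation.} Let $h_n(x)$ be the supremum over $\pi$ of the $\PP^\pi_x$-probability of visiting $\bigcup_{j\ge n}Y_{i,j}$. It equals $1$ on this set, and satisfies the Bellman equation $h_n=\max_aP^ah_n$ elsewhere. Hence $h_n>0$ on $\Y$, and $h_n(x)\ge\kappa h_n(y)$ for $x\sim y$. Outside the $i$th arm we have $h_n\le\max_{Y_0}h_n$, since the arm can be entered only from $Y_0$.

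A subsequence of $h_n/h_n(x_0)$ therefore converges pointwise to a function $h\ge0$. It is bounded outside the $i$th arm, and $h(x_0)=1$, $h(\Delta)=0$. By (E2), $h=\max_aP^ah$ on $\Y$. By Condition (S), there is a deterministic stationary strategy $\psi_i$ with $P^{\psi_i}h=h$.

\medskip
\textit{Step 2: a lower bound under $\psi_i$.} Fix $j\ge1$. Let $c$ and $c+\omega$ be the minimum and the maximum of $h$ on $Y_{i,j}\cup Y_{i,j+1}$. Put $F:=0$ on $\bigcup_{j'>j}Y_{i,j'}$, and $F:=h-c$ on the rest of $\X$. Then $F$ is bounded. The function $F-P^{\psi_i}F$ is at most $\omega$ on $Y_{i,j}$, is nonpositive on $Y_{i,j+1}$, and vanishes elsewhere. Since $\tau<\infty$ almost surely, letting $n\to\infty$ in (\ref{eq:dynkin}) gives
\begin{equation}\label{eq:current}
1=F(x_0)-F(\Delta)\le\omega\,m^{\psi_i}(Y_{i,j}).
\end{equation}

\textit{Step 3: an upper bound under every strategy.} Take a shortest path between points of $Y_{i,j}\cup Y_{i,j+1}$ at which $h$ equals $c$ and $c+\omega$. It contains neighbours $y\sim y'$ with $|h(y)-h(y')|\ge\omega/L$. By Lemma \ref{lem:visits} and (\ref{eq:current}),
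\[
m^\pi(y)\le\frac{2L}{\kappa\omega}\le\frac{2L}{\kappa}\,m^{\psi_i}(Y_{i,j})\qquad\forall~\pi\in\Pi.
\]
Each $x\in Y_{i,j}$ is within distance $2L$ of $y$, and $Y_{i,j}$ has at most $(b+1)^L$ elements. So (\ref{eq:harnack}) yields
\[
m^\pi(x)\le2L(b+1)^L\kappa^{-3L-1}\,m^{\psi_i}(x).
\]
The constant does not depend on $j$, and so this bound holds on the whole $i$th arm.

\medskip
\textit{Step 4: gluing.} Let $\psi$ agree with $\psi_i$ on the $i$th arm for each $i$, and be arbitrary on $Y_0$. For $y\in Y_{i,1}$ and $x$ in the $i$th arm, let $g(y,x)$ be the expected number of visits to $x$, starting from $y$, before the arm is left. It is the same under $\psi$ and $\psi_i$. Splitting the trajectory at its entrances into the arm, we get
\[
m^{\psi_i}(x)\le\sum_{y\in Y_{i,1}}\kappa^{-|y|-1}g(y,x).
\]
Also $m^\psi(x)\ge\kappa^{|y|}g(y,x)$ for each $y$ in the finite set $Y_{i,1}$. Hence $m^{\psi_i}/m^\psi$ is bounded on the $i$th arm. On the finite set $Y_0$, the ratio $m^\pi/m^\psi$ is bounded uniformly in $\pi$ by (\ref{eq:harnack}). Together with Step 3, this shows that $\psi$ is dominating. $\hfill\Box$

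\begin{theorem}\label{thm:main}
For an infinite connected graph $G$ of bounded degree, with any initial vertex $x_0$, the following assertions are equivalent.
\begin{itemize}
\item[(a)] $G$ is star-like.
\item[(b)] Every absorbing elliptic model on $G$ has a dominating strategy.
\item[(c)] Every absorbing elliptic model on $G$ is uniformly absorbing.
\item[(d)] In every absorbing elliptic model on $G$, the space ${\cal D}$ is weakly compact.
\item[(e)] In every absorbing elliptic model on $G$, and for every bounded continuous cost $c$ on $\Y\times\A$, some strategy minimizes $\int c\,d\eta^\pi$ over $\pi\in\Pi$.
\end{itemize}
If $G$ is not star-like, then a single model with two actions and $r=2$ violates all of (b)--(e).
\end{theorem}

\par\noindent\textit{Proof.} Proposition \ref{prop:dom} gives (a)$\Rightarrow$(b). The implications (b)$\Rightarrow$(c)$\Rightarrow$(d)$\Rightarrow$(e) hold for each absorbing elliptic model separately, as we now check.

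Let $\psi$ be dominating, and let $B\subset\Y$ be finite. By (\ref{eq:late}) and Markov's inequality,
\[
\sup_{\pi\in\Pi}\sum_{t\ge n}\PP^\pi(\tau>t)\le C\,m^\psi(\Y\setminus B)+\frac{C\,\EE^\psi[\tau]}{n}\sum_{x\in B}\kappa^{-|x|-1}.
\]
Letting $n\to\infty$ and then $B\uparrow\Y$ proves uniform absorption. Next, \cite[Theorem 4.10]{DP1} states that, under Condition (S), an absorbing model is uniformly absorbing exactly when ${\cal D}$ is compact in the weak-strong topology. As $\Y$ is discrete, that topology is the weak one. Finally, the continuous functional $\eta\mapsto\int c\,d\eta$ attains its minimum on a compact set.

If $G$ is not star-like, it has a toothed geodesic ray by Lemma \ref{lem:geometry}. Proposition \ref{prop:comb} below then provides an absorbing elliptic model with two actions and $r=2$ that violates (e), and hence also (b)--(d). $\hfill\Box$

\bigskip
By an \emph{elliptic chain} on $G$ we mean a model with state space $\Y$ and no cemetery that satisfies Conditions (S) and (E), the references to $\Delta$ being deleted. It is irreducible under each stationary, possibly randomized, strategy.

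\begin{corollary}\label{cor:tight}
The graph $G$ is star-like if and only if the following holds for every elliptic chain on $G$: if the chain is positive recurrent under each stationary strategy $\pi$, then the invariant distributions $\mu^\pi$ form a tight family.
\end{corollary}

\par\noindent\textit{Proof.} Let $G$ be star-like, and take such a chain. At each visit to $x_0$, send it to $\Delta$ with probability $1/2$, and otherwise let it move as before. The resulting model is elliptic. For stationary $\pi$, the expected number of excursions from $x_0$ is one, so $m^\pi(x_0)=2$ and $m^\pi(x)=\mu^\pi(x)/\mu^\pi(x_0)$ for $x\ne x_0$. In particular $\EE^\pi[\tau]<\infty$. Proposition \ref{prop:dom} gives $\mu^\pi\le m^\pi\le Cm^\psi$ with $m^\psi$ summable, which implies tightness.

If $G$ is not star-like, take the model of Proposition \ref{prop:comb}, and redirect the transition to $\Delta$ back to $x_0$. This gives an elliptic chain. Under a stationary strategy $\pi$, it is positive recurrent with $\mu^\pi=m^\pi/\EE^\pi[\tau]$. By parts (c) and (d) of that proposition, $\limsup_{N\to\infty}\mu^{\psi^N}(B)\le1/2$ for every finite set $B$. $\hfill\Box$

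\begin{remark}\rm
The products of $\mathbb{Z}_+$ or $\mathbb{Z}$ with a finite connected graph are star-like. The lattices $\mathbb{Z}^d$ and $\mathbb{Z}_+^d$ are star-like only for $d=1$. For any $f:\mathbb{Z}_+\to\mathbb{Z}_+$, the subgraph $\{(s,t)\in\mathbb{Z}_+^2:t\le f(s)\}$ is star-like exactly when $f$ is bounded, since otherwise the horizontal axis is toothed. So linear volume growth is necessary for (b)--(e), but not sufficient. A Cayley graph of an infinite finitely generated group is star-like exactly when the group has a cyclic subgroup of finite index, because every group of linear growth has such a subgroup \cite{WD}.
\end{remark}

\subsection{Examples}

\subsubsection{On graphs that are not star-like}

We embed a comb $T$ in $G$, and construct a function $V$ whose mean decreases by exactly one per step spent in $T$, under both actions. Action $0$ leaves the teeth quickly, and the mean time spent in $T$ is then well below $V(x_0)$. Action $1$ pushes the process into the teeth, and raises that time to $V(x_0)$, however late it is switched on. Along each tooth $V$ oscillates with rapidly decreasing amplitude, which allows both drifts to be compatible with the same equation for $V$.

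\begin{example}\label{ex:comb}\rm
Let $\gamma$ be a toothed geodesic ray in $G$. Put $\gamma_{-1}:=\Delta$, $\A:=\{0,1\}$, and
\[
M:=100,\qquad R:=M^5,\qquad K:=R^3,\qquad\varepsilon:=(2bK^2M^3)^{-1}.
\]

\textit{The comb.} Let $D_1\le D_2\le\dots$ list each integer $D\ge4$ exactly $(M/2)^D$ times. Then
\begin{equation}\label{eq:series}
\sum_nM^{-D_n}=\frac18,\qquad\sum_n(2/M)^{D_n}=\infty.
\end{equation}
Choose vertices $w_n$ with $d(w_n,\gamma)=D_n$, and points $\gamma_{t_n}$ nearest to them, so that $t_1\ge1$ and $t_{n+1}-t_n\ge2(D_n+D_{n+1})$. This is possible because $\gamma$ is toothed and balls are finite. The $n$th tooth is a shortest path $z^n_0=\gamma_{t_n},z^n_1,\dots,z^n_{D_n}=w_n$. We have $d(z^n_j,\gamma)=j$, and the teeth with indices $n\ne n'$ are at distance at least $|t_n-t_{n'}|/2\ge D_n+D_{n'}$ from each other. So the ray and the teeth form a tree $T$ with degrees at most $3$. Its path metric satisfies
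\begin{equation}\label{eq:embed}
d_T(x,z)\le3d(x,z)\qquad\forall~x,z\in T.
\end{equation}
Indeed, $d_T=d$ on the ray and on each tooth. For $x=z^n_j$ and $z=\gamma_t$, we have $j\le d(x,z)$ and $|t-t_n|\le2d(x,z)$. For points on different teeth, $d_T(x,z)\le\frac32|t_n-t_{n'}|$.

\medskip
\textit{The function $V$ on the comb.} For $x\in T$, let $\alpha(x):=M^{\min_nd_T(x,w_n)}\ge1$. Thus $\alpha(z^n_j)=M^{D_n-j}$, and $\alpha$ changes by a factor of at most $M$ along an edge of $T$. Define $V(\Delta):=0$ and
\[
V(\gamma_t):=V(\gamma_{t-1})+M^2\alpha(\gamma_t),\qquad V(z^n_j):=V(\gamma_{t_n})-M^{D_n}+(-1)^jM^{D_n-j}
\]
for $t\ge0$ and $0\le j\le D_n$.

To each $x\in T$ we assign two states $x^+$ and $x^-$ within distance $2$ of $x$. For $x=\gamma_t$, let $x^\pm:=\gamma_{t\pm1}$. For $x=z^n_j$ with $j\ge1$, let $\{x^+,x^-\}:=\{z^n_{j-1},z^n_{j-2}\}$, where $z^n_{-1}:=\gamma_{t_n-1}$ and $x^+$ is the one with the even lower index. The numbers $\delta_+:=V(x^+)-V(x)$ and $\delta_-:=V(x)-V(x^-)$ satisfy
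\begin{equation}\label{eq:balance}
M\alpha(x)\le\delta_\pm\le M^3\alpha(x).
\end{equation}
This is clear on the ray. On a tooth, one of them equals $(M+1)\alpha(x)$. The other equals $(M^2-1)\alpha(x)$ if $j\ge2$, and $(M^3-M-1)\alpha(x)$ if $j=1$.

We have $V>0$ on $T$, because $V(z^n_j)\ge V(z^n_1)>V(\gamma_{t_n-1})$. Along an edge of $T$ at $x$, the function $V$ changes by at most $M^3\alpha(x)$. Summing along a path gives
\begin{equation}\label{eq:growth}
|V(z)-V(x)|\le M^{d_T(x,z)+3}\alpha(x)\qquad\forall~x,z\in T.
\end{equation}

\textit{Transitions off the comb.} From $y\in\Y\setminus T$, under either action, each neighbour receives probability $\varepsilon$. The remaining probability is added to one fixed neighbour that is closer to $T$. Let $\sigma:=\inf\{t\ge0:X_t\in T\}$. Since $(2K)^{-1}+2Kb\varepsilon\le K^{-1}$, the process $K^t(2K)^{d(X_t,T)}$ stopped at $\sigma$ is a supermartingale. Hence $\EE_y[K^\sigma]\le(2K)^{d(y,T)}$. For $x\in T$ and $y\in\Y$, (\ref{eq:embed}) gives $d_T(x,X_\sigma)\le3(d(x,y)+\sigma)$ under $\PP_y$. Therefore
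\begin{equation}\label{eq:leak}
\EE_y\big[R^{d_T(x,X_\sigma)}\big]\le(2K^2)^{d(x,y)},\qquad\varepsilon\sum_{y\sim x}\EE_y\big[R^{d_T(x,X_\sigma)}\big]\le M^{-3}.
\end{equation}
Extend $V$ to $\Y$ by $V(y):=\EE_y[V(X_\sigma)]$. By (\ref{eq:growth}) and (\ref{eq:leak}), $V$ is finite, and
\begin{equation}\label{eq:leakV}
\varepsilon\sum_{y\sim x}|V(y)-V(x)|\le\alpha(x)\qquad\forall~x\in T.
\end{equation}

\textit{Transitions on the comb.} Let $x\in T$ and $a\in\A$. If $a=1$ and $x=z^n_j$ with $1\le j<D_n$, put $q:=15/16$ and $x^*:=z^n_{j+1}$. Otherwise put $q:=0$ and $x^*:=x$. In both cases $|V(x^*)-V(x)|\le2\alpha(x)$. Define
\[
s:=1-\varepsilon\deg(x)-q,\qquad e:=1+\varepsilon\sum_{y\sim x}(V(y)-V(x))+q\,(V(x^*)-V(x)),
\]
\[
q_+:=\frac{s\delta_--e}{\delta_++\delta_-},\qquad q_-:=\frac{s\delta_++e}{\delta_++\delta_-},
\]
where $\deg$ is the degree in $G$. Then $q_++q_-=s$ and $q_+\delta_+-q_-\delta_-=-e$. We have $s\ge1/20$, and $|e|\le4\alpha(x)$ by (\ref{eq:leakV}). By (\ref{eq:balance}), $s\delta_\pm\ge5\alpha(x)$, and so
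\begin{equation}\label{eq:qpm}
q_\pm\ge(2M^3)^{-1}\ge M^{-4}.
\end{equation}
The transition probabilities from $x$ are
\[
p(y|x,a):=\varepsilon\,\II\{y\sim x\}+q\,\II\{y=x^*\}+q_+\II\{y=x^+\}+q_-\II\{y=x^-\}.
\]
By construction,
\begin{equation}\label{eq:V}
P^aV(x)=V(x)-\II\{x\in T\}\qquad\forall~x\in\Y,~a\in\A.
\end{equation}
Finally, consider the deterministic stationary strategies $\psi^N(x):=\II\{|x|>N\}$, $N\ge1$, and $\psi^\infty\equiv0$.
\end{example}

\begin{proposition}\label{prop:comb}
The model in Example \ref{ex:comb} has the following properties.
\begin{itemize}
\item[(a)] It is elliptic with $r=2$, and absorbing. Moreover, $m^\pi(T)\le V(x_0)$ and $\EE^\pi[\tau]\le2V(x_0)$ for all $\pi\in\Pi$.
\item[(b)] $\EE^{\psi^\infty}[\tau]\le V(x_0)/2$.
\item[(c)] $m^{\psi^N}(T)=V(x_0)$ for every finite $N$.
\item[(d)] It is not uniformly absorbing, and $\limsup_{N\to\infty}m^{\psi^N}(B)\le V(x_0)/2$ for every finite $B\subset\Y$.
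\item[(e)] No strategy is optimal for the cost $c(x,a):=a/(1+|x|)-\II\{x\in T\}$.
\end{itemize}
\end{proposition}

\par\noindent\textit{Proof.} (a) Condition (S) holds as $\A$ is finite. Condition (E) holds with $\kappa=\varepsilon$ and $r=2$; note that $x_0^-=\Delta$. The bound on $m^\pi(T)$ follows from (\ref{eq:dynkin}) and (\ref{eq:V}). Put $u:=2V+2d(\cdot,T)$ on $\Y$ and $u(\Delta):=0$. Then $P^au-u$ is at most $-2+2b\varepsilon$ on $T$, and at most $-2+4b\varepsilon$ on $\Y\setminus T$. So $P^au\le u-1$ on $\Y$, and (\ref{eq:dynkin}) gives $\EE^\pi[\tau]\le u(x_0)=2V(x_0)$.

\medskip
(b) Write $m:=m^{\psi^\infty}$. For $x\in T$, we have $\sum_yp(y|x,a)|V(y)-V(x)|\ge sM\alpha(x)\ge2\alpha(x)$. By Lemma \ref{lem:visits} and (\ref{eq:series}),
\[
m(\gamma)\le\sum_{t\ge0}\frac{V(x_0)}{\alpha(\gamma_t)}\le V(x_0)\sum_n\sum_{t\in\mathbb{Z}}M^{-D_n-|t-t_n|}\le\frac{V(x_0)}4.
\]
Put $f:=d(\cdot,\gamma)+2d(\cdot,T)$ on $\Y$ and $f(\Delta):=0$. A move to a neighbour raises $f$ by at most $3$. A move towards $T$ from outside $T$ lowers $f$ by at least $1$, and so does a move from $x\in T\setminus\gamma$ to $x^\pm$. Hence $P^0f-f\le-1+4b\varepsilon\le-1/2$ on $\Y\setminus\gamma$, while $P^0f-f\le3b\varepsilon\le1/2$ on $\gamma$. Since $f\ge0$ and $f(x_0)=0$, (\ref{eq:dynkin}) gives $m(\Y\setminus\gamma)\le m(\gamma)$. This proves (b).

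\medskip
(c) Write $m:=m^{\psi^N}$ and $\theta:=V(x_0)-m(T)\ge0$. Fix $n$ so large that $\psi^N=1$ on the $n$th tooth, and let $v:=\gamma_{t_n}$ be its base. We shall prove that
\begin{equation}\label{eq:two}
\theta\le4M^3R^2M^{D_n}m(v)\qquad\mbox{and}\qquad m(w_n)\ge\varepsilon\,2^{D_n-4}m(v).
\end{equation}
Together they give $m(w_n)\ge c_0\theta(2/M)^{D_n}$ for all large $n$, with $c_0>0$ independent of $n$. Since $m(T)<\infty$, (\ref{eq:series}) then forces $\theta=0$, which is (c).

\smallskip
\textit{The first inequality in (\ref{eq:two}).} Let $Q$ be the transition matrix of the chain under $\psi^N$ observed only when it is in $T\cup\{\Delta\}$. The observed chain visits $x\in T$ on average $m(x)$ times, and it enters $\Delta$ only from $x_0$. By (\ref{eq:V}), the definition of $V$ off $T$, and (\ref{eq:leak}),
\[
QV(x)=V(x)-1,\qquad\sum_{z\in T}Q(x,z)R^{d_T(x,z)}\le R^2+M^{-3}\le2R^2\qquad\forall~x\in T.
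\]
Let $T'$ be the component of $x_0$ in the forest obtained by deleting $v$ from $T$. It is finite. Put $F:=V-V(v)$ on $T'\cup\{\Delta\}$ and $F:=0$ on $T\setminus T'$. Since $F$ is bounded and $m(T)<\infty$,
\[
V(x_0)=F(x_0)-F(\Delta)=\sum_{x\in T}m(x)(F-QF)(x)\le m(T')+\sum_{(x,z)}m(x)Q(x,z)|V(z)-V(v)|.
\]
The last sum is over the pairs $(x,z)\in T\times T$ with exactly one member in $T'$. For each such pair, $d_T(x,z)=d_T(x,v)+d_T(v,z)$.

Every step of the path in $T$ from $x$ to $v$ has the form $y\to y^+$ or $y\to y^-$. So (\ref{eq:qpm}) gives $m(x)\le M^{4d_T(x,v)}m(v)$. Combining this with (\ref{eq:growth}), we obtain
\[
m(x)|V(z)-V(v)|\le m(v)\alpha(v)M^{4d_T(x,v)+d_T(v,z)+3}\le m(v)\alpha(v)M^3R^{d_T(x,z)}M^{-d_T(x,v)}.
\]
Multiply by $Q(x,z)$, and sum first over $z$ and then over $x$. As $\sum_{x\in T}M^{-d_T(x,v)}\le\sum_{k\ge0}(3/M)^k\le2$ and $\alpha(v)=M^{D_n}$, the first inequality follows.

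\smallskip
\textit{The second inequality in (\ref{eq:two}).} Put $\rho:=d(\cdot,w_n)+2d(\cdot,T)$ and $\Omega:=\{y\in\Y:\rho(y)<D_n\}$. Then $\Omega\cap T=\{z^n_1,\dots,z^n_{D_n}\}$. In particular, $\Omega$ contains neither $v$ nor $x_0$. From any point of $\Omega$, one step raises $\rho$ by at most $3$. From a point of $\Omega\setminus\{w_n\}$, it lowers $\rho$ by at least $1$ with probability at least $15/16$. Since $\frac{15}{16}\cdot\frac12+\frac1{16}\cdot8<1$, the process $2^{\rho(X_t)}$ is a supermartingale until $X_t$ leaves $\Omega\setminus\{w_n\}$, which it does almost surely.

Starting from $z^n_1$, where $\rho=D_n-1$, the chain therefore reaches $w_n$ before leaving $\Omega$ with probability at least $1/2$. Starting from $w_n$, it leaves $\Omega$ before returning to $w_n$ with probability at most $2^{3-D_n}$. So a sojourn in $\Omega$ that begins at $z^n_1$ contains on average at least $2^{D_n-4}$ visits to $w_n$. Each visit to $v$ is followed by such a sojourn with probability at least $\varepsilon$, and these sojourns are disjoint. This proves the second inequality.

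\medskip
(d) Let $n:=\lfloor N/2\rfloor$. Since $r=2$, the law of $(X_0,\dots,X_n)$ is the same under $\psi^N$ and $\psi^\infty$. By (b) and (c),
\[
\sum_{t\ge n}\PP^{\psi^N}(\tau>t)\ge\EE^{\psi^N}[\tau]-\EE^{\psi^\infty}[\tau]\ge\frac{V(x_0)}2,
\]
so the model is not uniformly absorbing. By (b) and (\ref{eq:late}),
\[
m^{\psi^N}(B)\le\frac{V(x_0)}2+\PP^{\psi^\infty}(\tau>n)\sum_{x\in B}\varepsilon^{-|x|-1},
\]
and the last term tends to zero as $N\to\infty$.

\medskip
(e) By (a) and (c), $\int c\,d\eta^{\psi^N}\le-V(x_0)+2V(x_0)/N$. So the infimum of the total cost is at most $-V(x_0)$. A strategy that uses action $1$ before $\tau$ with positive probability has total cost greater than $-V(x_0)$, by (a). Any other strategy has total cost at least $-V(x_0)/2$, by (b). $\hfill\Box$

\subsubsection{On the role of Condition (E)}

The next example shows that, even on the half-line, neither (E1) nor (E2) can be omitted from the implication (a)$\Rightarrow$(c) of Theorem \ref{thm:main}.

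\begin{example}\label{ex:line}\rm
Let $\Y=\mathbb{Z}_+$, $x_0=0$, $\Delta=-1$ and $\A=\{0,1\}$. From $x\in\Y$, the process moves up by one, moves down by one, or is sent to $\Delta$, with the probabilities below. Otherwise it stays at $x$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{cc|ccc}
\mbox{model}&a&\mbox{up}&\mbox{down}&\mbox{sent to }\Delta\\ \hline
{\rm I}&0&\frac14&\frac12+2^{-x-3}&0\\
{\rm I}&1&2^{-x-3}&3\cdot2^{-x-3}&0\\ \hline
{\rm II}&0&\frac18&\frac1{16}&\frac{2x+7}{16(x+1)(x+2)}\\
{\rm II}&1&\frac18&\frac{4x+9}{32(x+1)}&0
\end{array}
\]
Model I satisfies (E2), and every move to a neighbour has positive probability. Model II satisfies (E1).
\end{example}

\begin{proposition}
Both models in Example \ref{ex:line} are absorbing, and neither is uniformly absorbing.
\end{proposition}

\par\noindent\textit{Proof.} Let $V(x):=8(2^{x+1}-1)$ in Model I, and $V(x):=16(x+1)(x+2)$ in Model II. Direct substitution gives $P^aV=V-1$ on $\Y$ for both actions, so $\EE^\pi[\tau]\le V(0)$ for all $\pi$. Under action $0$, the mean increment of the state is at most $-1/4$ in Model I, and at most $-1/16$ in Model II. In both cases $\EE^{\psi^\infty}[\tau]\le V(0)/2$, where $\psi^\infty\equiv0$.

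Let $\psi^N(x):=\II\{x>N\}$, and let $\tau_L$ be the hitting time of $L>N$. Then
\[
\EE^{\psi^N}[\min\{\tau,\tau_L\}]=V(0)-V(L)\,\PP^{\psi^N}(\tau_L<\tau).
\]
Above $N$, the ratio of the down and up probabilities is $3$ in Model I, and $1+\frac5{4(x+1)}$ in Model II. The expected number of visits to $N$ is finite. By the gambler's ruin formula, $\PP^{\psi^N}(\tau_L<\tau)$ is therefore $O(3^{-L})$ and $O(L^{-9/4})$, respectively. Letting $L\to\infty$ gives $\EE^{\psi^N}[\tau]=V(0)$. We conclude as in Proposition \ref{prop:comb}(d). $\hfill\Box$

\begin{remark}\label{rem:nn}\rm
The value $r=2$ in the last assertion of Theorem \ref{thm:main} cannot be lowered. Let $G$ be a half-line starting at $x_0$, with at most one finite path attached at each vertex, and suppose that the lengths of these paths are unbounded. Then $G$ is not star-like. Consider an absorbing elliptic model on $G$ with $r=1$.

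Let $x'$ denote the neighbour of $x$ in the direction of $\Delta$, and let $e^\pi(x)$ be the expected number of moves from $x$ to $x'$. Then $e^\pi(x_0)=1$ and $\kappa m^\pi\le e^\pi\le m^\pi$. Each edge of $G$ is crossed equally often in both directions. Hence, whenever $y'=x$,
\[
e^\pi(y)\le e^\pi(x)\max_{a\in\A}\frac{p(y|x,a)}{p(x'|x,a)},
\]
with equality for a deterministic stationary strategy that attains the maximum at $x$. Let $\psi(x)$ attain it for the next vertex $y$ of the half-line, or of the attached path if $x$ is off the half-line. All these ratios lie in $[\kappa,1/\kappa]$, and a geodesic from $x_0$ leaves the half-line at most once. So $m^\pi\le\kappa^{-3}m^\psi$ for all $\pi$, and the model is uniformly absorbing.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For elliptic MDP models on an infinite connected graph of bounded degree, absorption always implies uniform absorption exactly when the graph is quasi-isometric to finitely many half-lines joined at a point. The same condition governs the existence of a dominating strategy, the compactness of the space of occupation measures, the solvability of bounded continuous cost problems, and the tightness of the invariant distributions of elliptic chains that are positive recurrent under all stationary strategies.

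The results concern countable state spaces, and allow jumps of any bounded length. By Remark \ref{rem:nn}, the implication holds on a strictly larger class of graphs when only nearest-neighbour moves are allowed. We have not determined that class, nor have we treated uncountable state spaces.

\end{document}
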